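# Feature Screening via Kernel Canonical Correlation Analysis with Almost No Ridge: An Exact Phase Transition for the Brownian Kernel on Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening by kernel canonical correlation analysis (KCCA) uses only the order of the scores. It may therefore still work when the ridge $\epsilon_n$ is too small for the scores to be consistent. We study this regime for scalar variables and the Brownian kernel applied to ranks. We assume a copula density that lies in $L^q$ for some $q>2$ and nearly has bounded variation, which includes nondegenerate Gaussian pairs.

At $\epsilon_n=\theta/n^2$, the score converges to an explicit algebraic function of $\theta$ and the maximal correlation $\rho$. This function is constant below a threshold in $\rho$ and strictly increasing above it. As the ridge is removed, every score tends to one, but the ranking still separates maximal correlations above $(\sqrt3-1)/2$. For uniformly bounded copula densities, the convergence is uniform over $n^{2-\delta}$ features. The exponent 2 cannot be improved for small $\theta$. For every fixed $\theta$, superpolynomially many independent noise features drive the largest score to one.

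## 1. Introduction

A genomic study often records many more features, $p$, than subjects, $n$. A common first step is to score every feature against the response and discard those with low scores. Fan and Lv (2008) proved a sure screening property for the Pearson correlation. Li, Zhong and Zhu (2012) used the distance correlation, and Huang and Zhu (2016) used the maximal correlation of Rényi (1959). Liu, Lee and Zhao (2016) proposed KCCA-SIS, whose score is the first kernel canonical correlation (Bach and Jordan, 2002).

This score requires a ridge $\epsilon_n$, because sufficiently rich function classes give a sample canonical correlation of one for any data (Leurgans, Moyeed and Silverman, 1993). The consistency theorem of Fukumizu, Bach and Gretton (2007) and the concentration bound of Liu, Lee and Zhao both assume $\epsilon_n\gg n^{-1/3}$. The tuning grid of KCCA-SIS, however, reaches down to $10^{-5}$. Moreover, a screening rule needs only that the scores be correctly ordered. This raises a question: *what does KCCA rank features by when the ridge is too small for consistency, or is sent to zero?*

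In this paper we answer the question for the Brownian kernel on ranks, under two regularity conditions on the copula density. The critical ridge has order $n^{-2}$, and we compute the limit of the score at that scale. The limit depends on the joint distribution only through the maximal correlation, and it has a phase transition. We also show that, for bounded copula densities and small $n^2\epsilon_n$, uniform convergence over the features holds up to $p=n^{2-\delta}$ and fails beyond $p=n^2$.

The problem reduces to the second eigenvalue of a sparse graph built by sorting the sample twice. Steinerberger (2020) proposed a cyclic version of this graph as a test of randomness, and noted that the theorem of Friedman (2008) gives its second eigenvalue under independence. We need the eigenvalue under dependence, and with edge weights. Transitions of the same Kesten–Stigum type are known for sparse block models (Bordenave, Lelarge and Massoulié, 2018). The closest result is that of Bowen (2026), on regular graphs generated by random permutations with finitely many colors and prescribed color counts. Our graph consists of two sorted paths with a continuum of labels, so that result does not apply. Bao, Hu, Pan and Zhou (2019) found a different transition for linear CCA of high-dimensional Gaussian vectors.

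Our proof compares resolvents before and after two edges are switched. This idea comes from the local resampling of Bauerschmidt, Huang and Yau (2019) and Huang and Yau (2024). Here it leads to an exact identity from which outlying eigenvalues can be excluded directly.

Section 2 describes the procedure and states the results. Section 3 evaluates the formulas, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Independence screening with a small ridge

### 2.1 Some Preliminaries

Let $X$ and $Y$ be real random variables with continuous distribution functions $F_X$ and $F_Y$. Put $U=F_X(X)$ and $V=F_Y(Y)$. We assume that $(U,V)$ has a density $c$ on $[0,1]^2$, the *copula density*. The *maximal correlation* is
$$\rho=\sup_{f,g}\operatorname{cor}\{f(U),g(V)\}.$$
It is the norm, on mean-zero functions, of the integral operator with kernel $c$. For a Gaussian pair it is the absolute Pearson correlation.

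Take $n$ independent observations, and let $\hat U$ and $\hat V$ be their ranks divided by $n$. For a reproducing kernel Hilbert space $\mathcal H$, the norm of the regularized sample correlation operator is
$$\hat\rho(\epsilon)=\sup_{f,g\in\mathcal H\setminus\{0\}}\frac{\operatorname{Cov}_n\{f(\hat U),g(\hat V)\}}{\{\operatorname{Var}_nf(\hat U)+\epsilon\|f\|_{\mathcal H}^2\}^{1/2}\{\operatorname{Var}_ng(\hat V)+\epsilon\|g\|_{\mathcal H}^2\}^{1/2}}.$$

### 2.2 A Ranking and Screening Procedure

Given features $X_1,\dots,X_p$ and a scalar response $Y$, write $\rho_j$ and $\hat\rho_j(\epsilon)$ for the quantities attached to $(X_j,Y)$. For a cutoff $t$, the active set $\mathcal M$ is estimated by
$$\hat{\mathcal M}=\{j:\hat\rho_j(\epsilon_n)\ge t\}.$$

### 2.3 The learning algorithm

#### 2.3.1 Choice of kernel

We use $k(u,u')=\min(u,u')$, for which $f(0)=0$ and $\|f\|_{\mathcal H}^2=\int_0^1f'^2$. This is the kernel underlying distance correlation on the line (Sejdinovic et al., 2013). Applying it to ranks makes the score invariant under increasing transformations.

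#### 2.3.2 Sample level estimator

For $a\in\mathbb R^n$, let $a^T\Delta_Xa$ be the sum of $(a_i-a_{i'})^2$ over the pairs of observations that are consecutive in the order of $X$. Define $\Delta_Y$ likewise. These are Laplacians of paths, with spectra in $[0,4]$.

The smallest value of $\|f\|_{\mathcal H}^2$ among functions with centered sample values $a$ is $n\,a^T\Delta_Xa$. Hence, with $\theta=n^2\epsilon$,
$$\hat\rho(\epsilon)=\max_{a,b\perp\mathbf 1}\frac{a^Tb}{\{a^T(I+\theta\Delta_X)a\}^{1/2}\{b^T(I+\theta\Delta_Y)b\}^{1/2}}.\tag{1}$$

#### 2.3.3 The ridgeless procedure

Let $\hat\gamma$ be the smallest eigenvalue of $\Delta_X+\Delta_Y$ on $\mathbf 1^\perp$. The right side of (1) is the norm on $\mathbf 1^\perp$ of
$$(I+\theta\Delta_X)^{-1/2}(I+\theta\Delta_Y)^{-1/2}=I-\tfrac\theta2(\Delta_X+\Delta_Y)+O(\theta^2).$$
There is therefore an absolute constant $C_0$ such that, for every sample,
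$$\left|\frac{2\{1-\hat\rho(\theta/n^2)\}}{\theta}-\hat\gamma\right|\le C_0\theta,\qquad 0<\theta\le\tfrac14.\tag{2}$$
As the ridge tends to zero, KCCA thus ranks the features by $-\hat\gamma_j$, apart from ties. We call this *ridgeless screening*.

### 2.4 Theoretical Guarantees

Let $c_m$ be the density obtained by averaging $c$ over each square of the regular $m\times m$ grid. We use two conditions, with constants $M\ge1$ and $2<q\le\infty$.

- **(C1)** Integrability: $\|c\|_{L^q}\le M$.
- **(C2)** Nearly bounded variation: $\|c-c_m\|_{L^1}\le M(\log m)/m$ for all $m\ge2$.

Both hold for bounded densities of bounded variation. They also hold for Gaussian pairs with $\rho<1$. In that case (C1) holds whenever $(q-1)\rho<1$. Condition (C2) follows by summing the bound $\|c(u,\cdot)-c(u',\cdot)\|_{L^1}\le C|\Phi^{-1}(u)-\Phi^{-1}(u')|$ over the interior strips of the grid, in each variable.

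Put
$$\beta_q=\frac{2(q-2)}{q+1},\qquad \beta_\infty=2 .$$

To describe the limit of the score, define
$$\Theta(\rho,s)=\frac{(1-s^2)(1+2\rho s)}{4\rho s^2(\rho+s)},\qquad 0<\rho\le1,\quad 0<s<1.$$
This function is strictly decreasing in each variable. For each $\theta>0$ there is consequently a unique $\rho_*=\rho_*(\theta)$ in $(0,\frac{\sqrt3-1}2)$ with
$$\theta=\Theta\Big(\rho_*,\frac{2\rho_*}{1-2\rho_*^2}\Big)=\frac{(1+2\rho_*^2)(1-8\rho_*^2+4\rho_*^4)}{16\rho_*^4(3-2\rho_*^2)}.\tag{3}$$
For $\rho\in[0,1]$, set
$$F_\theta(\rho)=\frac{\bar\rho+s}{1+\bar\rho s},\qquad\text{where }\bar\rho=\max(\rho,\rho_*)\text{ and }\Theta(\bar\rho,s)=\theta.\tag{4}$$

**Theorem 2.1.** *Suppose (C1) and (C2) hold. For $\theta,\eta>0$ and $0<\beta<\beta_q$, there is a constant $C=C(\theta,\eta,\beta,q,M)$ such that*
$$\mathbb P\{|\hat\rho(\theta/n^2)-F_\theta(\rho)|>\eta\}\le Cn^{-\beta}.$$
*The function $F_\theta$ is continuous, equals $3\rho_*-2\rho_*^3$ on $[0,\rho_*]$, and is strictly increasing on $[\rho_*,1]$.*

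Above the threshold, overfitting adds exactly $\operatorname{artanh}s$ to the Fisher transform of $\rho$. Below it, the score has the same limit as under independence. The next result covers ridges larger and smaller than the critical scale.

**Theorem 2.2.** *Suppose (C1) and (C2) hold.*

*(a) Fix a distribution with $\rho<1$, and let $\epsilon_n\to0$. Then $\hat\rho(\epsilon_n)\to\rho$ in probability if and only if $n^2\epsilon_n\to\infty$.*

*(b) For $\eta>0$ and $0<\beta<\beta_q$, we have $\mathbb P\{|\hat\gamma-\gamma(\rho)|>\eta\}\le Cn^{-\beta}$. Here $C=C(\eta,\beta,q,M)$ and*
$$\gamma(\rho)=\begin{cases}4-2\sqrt3,&\rho\le\frac{\sqrt3-1}2,\\[4pt] \dfrac{4\rho(1-\rho)}{1+2\rho},&\rho\ge\frac{\sqrt3-1}2.\end{cases}$$

These limits give a sure screening property. The features may depend on one another arbitrarily.

**Theorem 2.3.** *Suppose every pair $(X_j,Y)$ satisfies (C1) and (C2) with the same $q$ and $M$. Let $\epsilon_n=\theta/n^2$ with $\theta>0$ fixed. For $\eta>0$ and $0<\beta<\beta_q$,*
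$$\mathbb P\Big\{\max_{j\le p}|\hat\rho_j(\epsilon_n)-F_\theta(\rho_j)|>\eta\Big\}\le Cpn^{-\beta}.$$
*Suppose also that $\rho_j\ge\rho_+$ on $\mathcal M$ and $\rho_j\le\rho_-$ off $\mathcal M$, for constants with $\rho_+>\max\{\rho_-,\rho_*(\theta)\}$. Then every fixed cutoff $t\in(F_\theta(\rho_-),F_\theta(\rho_+))$ gives*
$$\mathbb P\{\mathcal M\subseteq\hat{\mathcal M}\}\ge1-C|\mathcal M|n^{-\beta},\qquad\mathbb P\{\hat{\mathcal M}=\mathcal M\}\ge1-Cpn^{-\beta}.$$
*The same statements hold for ridgeless screening, with $-\hat\gamma_j$, $-\gamma$ and $\frac{\sqrt3-1}2$ in place of $\hat\rho_j$, $F_\theta$ and $\rho_*(\theta)$.*

When $q=\infty$, this allows $p=n^{2-\delta}$ for any $\delta>0$. The last result shows that the restriction on $p$ belongs to the method itself.

**Theorem 2.4.** *Let $X_1,\dots,X_p,Y$ be mutually independent, with continuous distributions.*

*(a) If $p/n^2\to\infty$, then $\min_j\hat\gamma_j\le\gamma(1/2)+o_{\mathbb P}(1)$. Moreover, for every sufficiently small fixed $\theta>0$, we have $\max_j\hat\rho_j(\theta/n^2)\ge F_\theta(0)+\theta/100$ with probability tending to one.*

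*(b) If $\log p/\log n\to\infty$, then $\min_j\hat\gamma_j\to0$ in probability, and $\max_j\hat\rho_j(\theta/n^2)\to1$ in probability for every fixed $\theta>0$.*

## 3. Numerical Results

Table 1 gives rounded values of (3) and (4). No simulation is involved.

| $\theta=n^2\epsilon_n$ | Threshold $\rho_*(\theta)$ | Limit under independence | Limit at $\rho=1/2$ |
|---|---|---|---|
| $\downarrow0$ | 0.366 | 1 | 1 |
| 1.009 | 0.300 | 0.846 | 0.866 |
| 9.917 | 0.200 | 0.584 | 0.682 |
| 196.9 | 0.100 | 0.298 | 0.550 |
| 3289 | 0.050 | 0.150 | 0.513 |

*Table 1: Limits of the KCCA score at the critical ridge.*

In the second row, a noise feature scores about 0.85 in the limit, yet any fixed feature with $\rho>0.3$ eventually outranks it. The threshold decreases slowly with the ridge: (3) gives $\rho_*(\theta)\sim(48\theta)^{-1/4}$ as $\theta\to\infty$.

## 4. Discussion

For the Brownian kernel on ranks, and under (C1) and (C2), consistent estimation and correct ranking need different amounts of regularization. Estimation needs $n^2\epsilon_n\to\infty$. Ranking a fixed number of features with distinct maximal correlations above $(\sqrt3-1)/2$ works with an arbitrarily small ridge. Bounded $n^2\epsilon_n$ is not enough against superpolynomially many independent noise features.

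Our results do not cover the Gaussian kernel on raw data, which Liu, Lee and Zhao use, or multivariate responses. Below the threshold we identify only the first-order limit, so finer fluctuations might still carry information. For large $\theta$, the largest admissible power of $n$ for $p$ remains to be determined.

## Appendix A

In the lemmas and the proof of Theorem 2.1, the density $c$ may vary with $n$, subject to (C1) and (C2) with fixed $q$ and $M$. Its maximal correlation is assumed to converge, and $\rho$ denotes the limit. Throughout, $n$ is large and the constants $C$ may change from line to line. An event has *overwhelming probability* if its probability is $1-O(n^{-k})$ for every $k$.

**Two graphs.** The graph $G$ has the $n$ observations as vertices, which we call *points*. It has an edge for each pair consecutive in $X$ and an edge for each pair consecutive in $Y$. Each end of each order carries a *half-loop*, which adds one to the degree and one to the diagonal of the adjacency matrix. Thus $G$ is 4-regular, with adjacency matrix $4I-\Delta_X-\Delta_Y$.

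The graph $\mathcal G$ is obtained by splitting each point into an $X$-vertex and a $Y$-vertex, joined by an edge called a *rung*. It consists of two paths, called *lines*, together with $n$ rungs. Fix $\alpha>0$. Give weight $\alpha_e=\alpha$ to line edges and half-loops, and weight $\alpha_e=1$ to rungs. The weighted adjacency matrix is
$$H=\begin{pmatrix}\alpha(2I-\Delta_X)&I\\ I&\alpha(2I-\Delta_Y)\end{pmatrix},$$
with row sums $d=2\alpha+1$. Put $H^\circ=H-\frac d{2n}\mathbf 1\mathbf 1^T$, and let $\hat\lambda$ be its largest eigenvalue. Sums over $(\lambda,v)$ run through an orthonormal eigenbasis of $H^\circ$.

Balls are always induced subgraphs. The *excess* $\chi$ of a graph is its number of edges and half-loops minus its number of vertices. Splitting points does not change the excess.

**The tree.** The universal cover of $\mathcal G$ is the tree $\mathbb T$ with two line edges and one rung at every vertex. Write $H_{\mathbb T}$ for its weighted adjacency operator and $o$ for a root. For $g>0$, define $w,s\in(0,1)$ and $\lambda(g)$ by
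$$\frac w{1-w^2}=\alpha g,\qquad\frac s{1-s^2}=g,\qquad\lambda(g)=\frac1g+2\alpha w+s.\tag{5}$$
Put $w_e=w$ on line edges and half-loops, and $w_e=s$ on rungs. Differentiation gives
$$-g^2\lambda'(g)=1-\frac{2w^2}{1+w^2}-\frac{s^2}{1+s^2}.$$
So $\lambda'<0$ on $(0,g_*)$, where $g_*$ is determined by $2s^2w^2=1-w^2$. Put $\lambda_*=\lambda(g_*)$. On $(\lambda_*,\infty)$ we regard $g\in(0,g_*)$, $w$ and $s$ as analytic functions of $\lambda$. Finally, define
$$\Lambda=\lambda(g_\rho),\qquad g_\rho=\max\{g\le g_*:2\rho sw\le1-w\}.$$

We use the weighted Ihara–Bass quadratic form (see Watanabe and Fukumizu, 2009). Put
$$\varphi_a(x,y)=\frac{a^2(x^2+y^2)-2axy}{1-a^2}.$$
Let $e^-$ and $e^+$ be the endpoints of $e$, which coincide for a half-loop. Let $\omega_e=1/2$ on half-loops and $\omega_e=1$ otherwise. Comparing coefficients with (5) gives
$$g\,v^T\{\lambda(g)-H\}v=\|v\|^2+\sum_e\omega_e\,\varphi_{w_e}\{v(e^-),v(e^+)\}.\tag{6}$$

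### A.1 Some useful lemmas

**Lemma A.1.** *(a) (Tropp, 2012, Theorem 1.6.) Let $A_i$ be independent centered $m\times m$ matrices with $\|A_i\|\le2$. Suppose $\|\sum\mathbb EA_iA_i^T\|$ and $\|\sum\mathbb EA_i^TA_i\|$ are at most $\sigma^2$. Then*
$$\mathbb P\Big\{\Big\|\sum A_i\Big\|\ge t\Big\}\le2m\exp\{-t^2/(2\sigma^2+4t/3)\}.$$

*(b) (Paulin, Mackey and Tropp, 2016, Theorem 4.2.) Let $\Psi$ be a bounded symmetric matrix function of independent real variables $\xi=(\xi_i)$. Let $\Psi^{(i)}$ be its value after $\xi_i$ is resampled, and put $\mathcal V=\frac12\sum_i\mathbb E\{(\Psi-\Psi^{(i)})^2\mid\xi\}$. For every integer $k\ge1$,*
$$\mathbb E\|\Psi-\mathbb E\Psi\|^{2k}\le(4k)^k\,\mathbb E\operatorname{tr}\mathcal V^k.$$

Part (a) of the next lemma is classical (Woess, 2000). Let $j(x)$ be the number of rungs on the path $[o,x]$ in $\mathbb T$. With $0^0=1$, put
$$W_N(\rho)=\sum_{x:\ j(x)\text{ even}}(H_{\mathbb T}+d)^N(o,x)\,\rho^{j(x)}.$$

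**Lemma A.2.** *(a) We have $\|H_{\mathbb T}\|=\lambda_*$, and $(\lambda-H_{\mathbb T})^{-1}(o,x)=g\prod_{e\in[o,x]}w_e$ for $\lambda>\lambda_*$.*

*(b) We have $\limsup_NW_N(\rho)^{1/N}=\Lambda+d$.*

*(c) For every sample, $\hat\lambda\ge\lambda_*-o(1)$, with a deterministic error.*

*Proof.* (a) By (5), the positive function $h(x)=g\prod_{e\in[o,x]}w_e$ solves $\{\lambda(g)-H_{\mathbb T}\}h=\delta_o$. The Schur test at $g=g_*$ gives $\|H_{\mathbb T}\|\le\lambda_*$.

Between two successive rungs, a path takes at least one line step, in one of two directions. Hence $h\in\ell^2$ exactly when $2s^2w^2/(1-w^2)<1$, that is, when $g<g_*$. This identifies the resolvent. Since $\|h\|\to\infty$ as $g\uparrow g_*$, the number $\lambda_*$ lies in the support of the spectral measure at $o$.

(b) The last fact shows that $W_N(0)=(H_{\mathbb T}+d)^N(o,o)$ has growth rate $\lambda_*+d$. Also $W_N(\rho)\ge W_N(0)$. For $\lambda>\lambda_*$, part (a) gives
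$$\sum_{N\ge0}\frac{W_N(\rho)}{(\lambda+d)^{N+1}}=g\frac{1+w}{1-w}+g\Big(\frac{1+w}{1-w}\Big)^2\sum_{j=2,4,\dots}(\rho s)^j\Big(\frac{2w}{1-w}\Big)^{j-1}.$$
This is finite exactly when $2\rho sw<1-w$, that is, when $\lambda>\Lambda$.

(c) Closed walks in $\mathbb T$ project to closed walks in $\mathcal G$, so $\operatorname{tr}(H+d)^N\ge2nW_N(0)$. Thus $(\hat\lambda+d)^N\ge W_N(0)-(2d)^N/(2n)$. Now take $N$ large. ∎

Following Friedman (2008), we isolate the neighborhoods that contain too many cycles. Call a point *$R$-tangled* if its ball of radius $R$ in $G$ has $\chi\ge2$, and let $\tau_R$ be the number of such points. Let $Z_r$ be the set of points whose ball of radius $r+1$ contains a cycle or a half-loop. A double edge counts as a cycle.

**Lemma A.3.** *Suppose (C1) holds.*

*(a) $\mathbb E\tau_R\le C^Rn^{-\beta_q}$ for $1\le R\le\log n$.*

*(b) For every $\delta>0$ there is $\delta'>0$ such that, for $r\le\delta'\log n$, we have $|Z_r|\le n^\delta$ with overwhelming probability.*

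*Proof.* A *pattern* is a graph whose edges specify successors in $X$ or in $Y$, and whose half-loops specify ends of the two orders. Consider a pattern with $k\le n/2$ points, total excess $\chi$, and $j$ components, each of nonnegative excess. We claim that the expected number of its copies in $G$ having $c(U_i,V_i)\le T$ at every point is at most
$$M^{2j}4^{k+\chi}(T/n)^\chi.\tag{7}$$
When $\chi=0$, no restriction on $c(U_i,V_i)$ is needed.

Choose the $k$ observations, in at most $n^k$ ways, and condition on their coordinates. Each of the $k+\chi$ edges and half-loops requires a gap on one axis to contain no other observation. The gaps on each axis are disjoint, and the margins are uniform. So all the gaps are empty with probability at most $\exp(-\frac n4\sum\text{gaps})$.

On each axis the pattern splits into maximal paths, possibly single points, which we call *segments*. A segment is *anchored* if it has a half-loop, and *free* otherwise. There are $k-\chi$ free segments. Change variables to the gaps and the first coordinate of each free segment. The Jacobian is one.

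Fix the gaps. Form the bipartite multigraph whose nodes are the segments and whose edges are the $k$ points. Each edge carries a translate of $c$ as a factor in the integrand. In a component with anchored nodes, keep a spanning forest rooted at those nodes. In any other component, keep a connected spanning subgraph with one cycle. Exactly $k-\chi$ edges are kept, and we bound the other $\chi$ factors by $T$.

Integrating out a leaf gives at most one. A cycle gives the trace of a product of at least two integral operators. Each has operator norm at most one and Hilbert–Schmidt norm at most $M$, so the cycle contributes at most $M^2$. Finally, each gap integrates to at most $4/n$. This proves (7).

There are at most $C^k$ rooted connected patterns with $k$ points and $\chi\le2$. Indeed, there are at most $16^k$ choices for a spanning tree, and at most three further edges or half-loops.

(a) Take a breadth-first tree of the ball around a tangled point. Keep three further edges or half-loops, and the tree paths leading to them. This gives a rooted pattern with $\chi=2$ and at most $6R+1$ points. Either $c\le T$ at all these points, or the root is within distance $R$ of a point where $c>T$. For finite $q$, therefore,
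$$\mathbb E\tau_R\le C^R\{(T/n)^2+nM^qT^{1-q}\}.$$
Take $T=n^{3/(q+1)}$. For $q=\infty$, take $T=M$, and the second term is absent.

(b) Choose a maximal family of disjoint cycles of length at most $2r+3$. Every point of $Z_r$ is within distance $3r+4$ of one of these cycles or of a half-loop. The family thus has at least $C^{-r-1}|Z_r|-4$ members. By (7), the expected number of ordered $j$-tuples of disjoint cycles of this length is at most $C^{(r+1)j}$.

Choose $\delta'$ so that $C^{r+1}\le n^{\delta/4}$. Markov's inequality then gives $\mathbb P\{|Z_r|>n^\delta\}=O(n^{-\delta j/2})$ for every fixed $j$. ∎

**Lemma A.4.** *Let $u$ be a vertex of $\mathcal G$ whose point is not $R$-tangled. For $z_0>\lambda_*$,*
$$\sum_{(\lambda,v):\ \lambda>z_0}v(u)^2\le(\lambda_*/z_0)^{2R}.$$

*Proof.* The sum is at most $z_0^{-2R}(H^{2R})_{uu}$. The walks counted here stay in a connected subgraph with $\chi\le1$. It suffices to show that such a subgraph has largest eigenvalue at most $\lambda_*$.

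Take $g=g_*$. Edges missing from the subgraph contribute only nonnegative diagonal terms. So it suffices to prove that the right side of (6), formed on the subgraph, is nonnegative. Direct calculation gives
$$\min_y\{y^2+\varphi_a(x,y)\}=0,\qquad\min_y\{y^2+\varphi_a(x,y)+\varphi_b(y,x')\}=\varphi_{ab}(x,x').$$
We may therefore delete leaves. We may also suppress a vertex of degree two that has two distinct ordinary edges, multiplying their parameters. Both operations preserve $\chi$, and we repeat them as long as possible.

Call the edge ends at a remaining vertex its *arms*. A loop gives two arms and a half-loop gives one. Since $\varphi_a(x,y)\ge-\frac a{1+a}(x^2+y^2)$, it suffices to check that $\sum\frac a{1+a}\le1$ over the arm parameters at each vertex. This is clear for at most two arms. For three arms it is equivalent to
$$a_1a_2+a_2a_3+a_3a_1+2a_1a_2a_3\le1.\tag{8}$$

Let $u_0$ be a vertex of degree three. All degrees are then at least two, so the number of vertices of degree three plus the number of half-loops is $2\chi\le2$. Thus at most one other vertex $u_1$ remains, and none remains if $u_0$ has a half-loop. One arm of $u_0$ starts with its rung, and two start along its line.

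Put $y=s^2w^2=(1-w^2)/2$. Since $s<1$, we have $w^2>1/3$, $y<1/3$ and $yw<1/5$. There are three cases.

1. *Some line arm contains no rung.* It is a half-loop or ends at $u_1$, so all remaining vertices lie on the line of $u_0$. The other two arms must leave this line and return to it. The parameters are at most $(s^2w,\,w,\,s^2w^2)$. The left side of (8) is at most $y+yw+y^2/w+2y^2<1$.

2. *Both line arms contain a rung, and the third arm is a single rung.* That rung joins $u_0$ to $u_1$, so each line arm both starts and ends with a line edge. The parameters are at most $(s,\,sw^2,\,sw^2)$. The left side of (8) is at most $2y+3yw^2\le2y+w^2=1$.

3. *Both line arms contain a rung, and the third arm is longer.* At most one line arm consists of just one line edge and one rung, since it must end with the rung of $u_1$. The parameters are at most $(sw,\,sw,\,sw^2)$. The left side of (8) is at most $y+2yw+2yw\sqrt y<1$. ∎

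In the next lemma the sample is drawn from $c_m$, where $m=\lceil n^{1-\delta}\rceil$ and $0<\delta<1$. Put $\ell=n/m$. A *block* is the set of vertices on one line whose coordinates lie in one interval of the grid. Let $P_X$ and $P_Y$ be the projections on $\mathbb R^n$ that average over the blocks of the two lines.

Let $\mathcal C$ record the grid square of each observation. Given $\mathcal C$, the $2n$ coordinates are independent and uniform on their intervals. Let $\Omega_0$ be the event, determined by $\mathcal C$, that every block has size in $[\ell/2,2\ell]$.

**Lemma A.5.** *The event $\Omega_0$ has overwhelming probability. For fixed $N$ and $\eta>0$, with overwhelming probability,*
$$\Big|\max\big\{(a,0)^T(H+d)^N(a,0):\ a=P_Xa\perp\mathbf 1,\ \|a\|=1\big\}-W_N(\rho)\Big|\le\eta.$$
*The same holds on the $Y$-line.*

*Proof.* *Counts.* By Chernoff's inequality, all block sizes are $\ell+O(\ell^{3/4})$ with overwhelming probability. By Lemma A.1(a) with $\sigma^2=\ell$, the $m\times m$ table of counts is within $\ell^{3/4}$ of its mean in operator norm, again with overwhelming probability.

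The mean table divided by $\ell$ has largest singular value one. Its second singular value is the maximal correlation of $c_m$. This tends to $\rho$, because (C1), (C2) and interpolation give $\|c-c_m\|_{L^2}\to0$. Dividing the rows and columns of the table by the square roots of their totals gives the matrix of $P_XP_Y$ in the bases of normalized block indicators. Hence, with overwhelming probability,
$$\varrho:=\|P_XP_Y|_{\mathbf 1^\perp}\|=\rho+o(1).$$

*Mean.* Condition on $\mathcal C$ and assume $\Omega_0$. The row of $(H+d)^N$ at a vertex $u$ is the image of the row of $(H_{\mathbb T}+d)^N$ at $o$, under a covering map that sends $o$ to $u$.

Follow the image of a path $[o,x]$ of length at most $N$, revealing one adjacency at each line step. Until a point is revisited or a line step runs off a block, each such step asks for a new successor or predecessor in a uniformly ordered block. Given the previous answers, its law is within $C/\ell$ in total variation of the uniform law on the block. The exceptional events have probability at most $C/\ell$.

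We may thus replace each line step by $P_X$ or $P_Y$, with an error of at most $C/\ell$ in the $\ell^1$ norm of each row of the conditional mean. The error matrix is symmetric, by reversal of paths, so its operator norm is also at most $C/\ell$.

Let $P=P_X\oplus0$ and $\Psi=P(H+d)^NP$. On the range of $P_X$ we obtain
$$\mathbb E(\Psi\mid\mathcal C)=\sum_{j(x)\text{ even}}(H_{\mathbb T}+d)^N(o,x)\,(P_XP_YP_X)^{j(x)/2}+O(1/\ell).$$
The largest eigenvalue of this sum on $\mathbf 1^\perp$ is $W_N(\varrho)$.

*Fluctuation.* Resampling one coordinate affects edges only at its vertex and at the old and new line neighbors of that vertex. So $(H+d)^N$ changes by a matrix of bounded norm supported on $A_i\times A_i$. Here $A_i$ is the set of vertices within distance $N$ of the affected ones, and $|A_i|\le C$. Write $1_{A_i}$ for the coordinate projection. Since $\|1_{A_i}P1_{A_i}\|\le C/\ell$,
$$(\Psi-\Psi^{(i)})^2\preceq(C/\ell)\,P1_{A_i}P.$$

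With overwhelming conditional probability, all spacings are at most $\log^2n/n$. A given vertex is affected only if it or a neighbor is resampled, or if the new coordinate lands within two spacings of it. The densities of the resampled coordinates on a line sum to at most $2n$. On the spacing event, therefore, $\sum_i\mathbb E(1_{A_i}\mid\xi)\preceq C(\log^2n)I$, and $\|\mathcal V\|\le C\log^2n/\ell$. In all cases $\|\mathcal V\|\le Cn$.

Lemma A.1(b), with $k$ large, now gives $\|\Psi-\mathbb E(\Psi\mid\mathcal C)\|\le\eta/2$ with overwhelming probability. ∎

The last lemma describes the effect of a switch. Let $e$ and $e'$ be two line edges or two rungs, with a set $J$ of four distinct endpoints. Let $S$ be the $4\times4$ permutation matrix of the pairing that they define on $J$, and let $S'$ be that of another pairing. With $Q$ the coordinate embedding of $\mathbb R^J$, put
$$H'=H+\alpha_eQ(S'-S)Q^T.$$
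Call the switch *$r$-good* if the subgraph induced within distance $r$ of $J$ becomes a forest with four components, and no half-loops, when $e$ and $e'$ are deleted. The reverse switch is then also $r$-good.

Fix $\lambda_*<z_0<z<d$ and an integer $\nu\ge2$. Put $f(x)=(x-z)_+^\nu$ and $f_1(x)=(x-z)_+^{\nu-1}$. For a function $b$ analytic near $[z_0,d]$, define
$$\Sigma=\sum_{(\lambda,v):\ \lambda>z}f(\lambda)b(\lambda)\,\mu\mu^T,\qquad\mu=\{I-w_e(\lambda)S\}Q^Tv.$$
Define $\Sigma'$ in the same way from $H'$ and $S'$.

**Lemma A.6.** *Let $r=\lfloor\delta_2\log n\rfloor$ with $0<\delta_2<1$. There is $\delta_3>0$, not depending on $\nu$, such that every $r$-good switch satisfies*
$$\|\Sigma-\Sigma'\|\le Cn^{-\delta_3}\sum_{u\in J}\{f_1(H^\circ)_{uu}+f_1(H'^\circ)_{uu}\}.$$

*Proof.* Put $\Gamma(\zeta)=Q^T(\zeta-H^\circ)^{-1}Q$ and $K(\zeta)=\alpha_e(w_e^{-1}I-S)$. Primes denote the same objects after the switch. By Lemma A.2(a), the matrix $K^{-1}=g(I+w_eS)$ is the resolvent on $J$ when $e$ and $e'$ lie in two disjoint copies of $\mathbb T$. Define $\mathcal E$ by
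$$\Gamma(\zeta)-K(\zeta)^{-1}=\mathcal E(\zeta)+\sum_{\lambda>z_0}\frac{Q^Tvv^TQ}{\zeta-\lambda}.\tag{9}$$
It is analytic near $[z,d]$. We first show that, for some $\delta_3>0$,
$$\sum_{\lambda>z_0}\|Q^Tv\|^2+\sup_{x\in[z,d]}\|\mathcal E(x)\|\le Cn^{-\delta_3}.\tag{10}$$

Closed walks of length $2r$ from $J$ are the same as in the trees. So the sum in (10) is at most $4(\lambda_*/z_0)^{2r}$.

For $k\le r$, let $p_x(t)=\sum_{i<k}(t+d)^i/(x+d)^{i+1}$. On $[-d,z_0]$ this polynomial is within $C\vartheta^k$ of $1/(x-t)$, where $\vartheta=(z_0+d)/(z+d)<1$. On $[-d,d]$ it is bounded by $C2^k$. The matrix $Q^Tp_x(H)Q$ equals its value on the trees, and differs from $Q^Tp_x(H^\circ)Q$ by $O(2^k/n)$. Hence
$$\|\mathcal E(x)\|\le C\{\vartheta^k+2^k(\lambda_*/z_0)^{2r}+2^k/n\}.$$
Taking $k$ to be a small multiple of $r$ proves (10). The same bound holds after the switch.

Now put $\mathcal T=K(\Gamma-K^{-1})K$. The resolvent identity $\Gamma'-\Gamma=\Gamma(K-K')\Gamma'$ can be written as $(I-\Gamma K)\Gamma'=\Gamma(I-K'\Gamma')$. Multiplying by $K$ on the left and $K'$ on the right gives $\mathcal T(I+K'^{-1}\mathcal T')=(I+\mathcal TK^{-1})\mathcal T'$. That is,
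$$\mathcal T'-\mathcal T=\mathcal T(K'^{-1}-K^{-1})\mathcal T'.\tag{11}$$

Multiply (11) by $(\zeta-z)^\nu b(\zeta)\{w_e(\zeta)/\alpha_e\}^2$, and sum the residues in $(z,d]$. The left side gives $\Sigma'-\Sigma$. Each entry of the right side is a sum of boundedly many terms
$$(\zeta-z)^\nu\tilde b(\zeta)\,(\Gamma-K^{-1})_{ij}\,(\Gamma'-K'^{-1})_{kl},$$
where $\tilde b$ is analytic near $[z_0,d]$ and does not depend on $n$. Expand both factors by (9).

- The product of the two analytic parts has no residue.
- A pole at $\lambda$, multiplied by the other analytic part, contributes at most $Cn^{-\delta_3}f(\lambda)\|Q^Tv\|^2$, by (10). The same holds with the two graphs exchanged.
- A pair of poles $\lambda,\lambda'>z_0$ contributes the divided difference of $f\tilde b$ at $\lambda,\lambda'$, times a number of modulus at most $\|Q^Tv\|^2\|Q^Tv'\|^2$. When $\lambda=\lambda'$, the divided difference is the derivative. In all cases its modulus is at most $C\{f_1(\lambda)+f_1(\lambda')\}$.

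Summing these contributions, and using (10) and $f\le Cf_1$ on $[-d,d]$, proves the lemma. ∎

### A.2 Proof of main theorems

**Proof of Theorem 2.1.**

*Step 1: the function $F_\theta$.* The solution $s$ in (4) is continuous and decreasing in $\bar\rho$. By (3),
$$s(1-2\bar\rho^2)\le2\bar\rho,\tag{12}$$
with equality exactly when $\bar\rho=\rho_*$. Substituting the equality case into (4) gives $F_\theta(\rho_*)=3\rho_*-2\rho_*^3$.

For $\rho_*<\rho<1$, eliminating $s$ shows that $t=F_\theta(\rho)$ satisfies
$$\theta=\frac{(1-t^2)(1+\rho t-2\rho^2)}{4\rho t(t-\rho)^2}.$$
The right side has negative derivative in $t$, because $s$ increases with $t$. Its derivative in $\rho$ has the sign of
$$3\rho-2\rho^3-t=\frac{(1-\rho^2)\{2\rho-s(1-2\rho^2)\}}{1+\rho s}>0.$$
This proves the stated properties of $F_\theta$.

*Step 2: reduction to $H$.* Suppose that no uniform constant $C$ exists. Then there is a sequence of sample sizes and densities along which $n^\beta$ times the probability diverges. Along a subsequence the maximal correlations converge. Since $F_\theta$ is continuous, it suffices to prove an $O(n^{-\beta})$ bound under the conventions of this Appendix.

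Take $\bar\rho$ and $s$ from (4), and put
$$t_0=F_\theta(\rho),\qquad\alpha=\theta t_0,\qquad w=\frac1{1+2\bar\rho s},\qquad g=\frac s{1-s^2}.$$
The equation $\Theta(\bar\rho,s)=\theta$ gives $w/(1-w^2)=\alpha g$, so (5) holds. Inequality (12) says that $g\le g_*$, with equality if $\rho\le\rho_*$. Also $2\bar\rho sw=1-w$. Hence $g=g_\rho$, and
$$\Lambda-2\alpha=\frac{1-w}{g(1+w)}+s=t_0.$$

Let $h(\alpha')$ be the largest eigenvalue of $H-2\alpha'I$ on $\mathbf 1^\perp\oplus\mathbf 1^\perp$ when the line weight is $\alpha'$. It is nonincreasing in $\alpha'$. By (1), for $t>0$ we have $\hat\rho\le t$ if and only if $h(\theta t)\le t$. It follows that $|\hat\rho-t_0|\le|h(\alpha)-t_0|$.

The two eigenvalues of $H^\circ$ outside $\mathbf 1^\perp\oplus\mathbf 1^\perp$ are $0$ and $2\alpha-1$, and both are smaller than $\lambda_*$. By Lemma A.2(c), $\hat\lambda=h(\alpha)+2\alpha$ for large $n$. It therefore suffices to prove, for every $\eta>0$, that
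$$\mathbb P\{|\hat\lambda-\Lambda|>4\eta\}=O(n^{-\beta}).\tag{13}$$
From now on $g$, $w$ and $s$ again denote functions of $\lambda$.

*Step 3: passage to a piecewise constant density.* Put $z_0=\lambda_*+\eta$ and $z=\Lambda+2\eta$. Choose the scales in the following order.

- Take $R=\lfloor\delta_0\log n\rfloor$, with $\delta_0$ so small that Lemma A.3(a) gives $\mathbb E\tau_R\le n^{-\beta}$.
- Take $\delta_1\in(0,1)$ with $(\lambda_*/z_0)^{2R}\le n^{-\delta_1}$.
- Take $m=\lceil n^{1-\delta_1/2}\rceil$ and $\ell=n/m$.
- Take $r=\lfloor\delta_2\log n\rfloor$, with $\delta_2$ so small that $4^{2r}\le\ell^{1/2}$ and, with overwhelming probability, $|Z_r|\le\ell^{1/2}$.

Lemma A.3 applies to both $c$ and $c_m$, since $c_m$ is a copula density with $\|c_m\|_{L^q}\le M$.

Couple the samples from $c$ and $c_m$ optimally, observation by observation. By (C2), the number of differing observations is binomial with mean at most $M\ell\log n$. It is at most $\ell^{3/2}$ with overwhelming probability. The difference between the two matrices $H$ then has norm at most $2d$ and is supported on at most $C\ell^{3/2}$ rows and columns.

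With probability $1-O(n^{-\beta})$, neither graph has an $R$-tangled point. In that case Lemma A.4 applies to every eigenvector of either matrix with eigenvalue above $z_0$. Its Rayleigh quotients for the two matrices differ by at most $C\ell^{3/2}n^{-\delta_1}=o(1)$. So the two values of $\max(\hat\lambda,z_0)$ differ by $o(1)$.

Together with Lemma A.2(c), this reduces (13) to the following bound for a sample from $c_m$:
$$\mathbb P\{\Lambda-\eta\le\hat\lambda\le\Lambda+3\eta\}\ge1-O(n^{-\beta}).$$

For the lower bound, choose $N$ with $W_N(\rho)^{1/N}>\Lambda+d-\eta$, using Lemma A.2(b). Then apply Lemma A.5, noting that the maximum there is at most $(\hat\lambda+d)^N$.

For the upper bound we may assume $z<d$. By Markov's inequality it suffices to show, for some $\nu$, that
$$\mathbb E\operatorname{tr}f(H^\circ)=O(n^{-\beta}).\tag{14}$$

*Step 4: moves that preserve the distribution.* Condition on $\mathcal C$ and assume $\Omega_0$. The orders within the blocks are then independent and uniform. On each line, let *slot* $k$ be the edge between ranks $k$ and $k+1$. Slots $0$ and $n$ are the half-loops. We use two kinds of moves $\sigma$, each with a weight $\pi_\sigma$.

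- *Line moves.* A block $B$ occupying ranks $k_0+1,\dots,k_1$ has slots $k_0,\dots,k_1$. Give the two outer slots weight $1/2$ and the others weight $1$, so that the weights sum to $|B|$. For each ordered pair of these slots, the move reverses the order of the observations between them. Its weight is the product of the two slot weights divided by $|B|$.
- *Rung moves.* For each ordered pair of ranks in an $X$-block $B$, the move exchanges the two observations in the $X$-order. Its weight is $1/|B|$.

Each move is an involution that preserves the conditional distribution of the orders. It selects two edges $e,e'$ of the same type, whose endpoints form a set $J_\sigma$. For any vertex $u$, the moves with $u\in J_\sigma$ have total weight at most $C$.

Orient line edges upward and rungs from $X$ to $Y$. When $|J_\sigma|=4$, the move acts on $\mathcal G$ as a switch, up to relabeling. A line move joins $e^-$ to $e'^-$ and $e^+$ to $e'^+$. A rung move joins $e^-$ to $e'^+$ and $e'^-$ to $e^+$. Call a move *good* if it is an $r$-good switch, and *bad* otherwise.

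For an eigenpair with $\lambda>z$, put
$$x_e=v(e^-)-w_ev(e^+),\qquad y_e=v(e^+)-w_ev(e^-),\qquad b_e=\frac{2\alpha_e}{1+w_e^2},$$
with $w_e$ evaluated at $\lambda$. For every move, define
$$D_\sigma(v)=x_ey_e+x_{e'}y_{e'}-\begin{cases}x_ex_{e'}+y_ey_{e'}&\text{for a line move},\\ x_ey_{e'}+x_{e'}y_e&\text{for a rung move},\end{cases}$$
and
$$\mathcal D_\sigma=\sum_{(\lambda,v):\ \lambda>z}f(\lambda)b_eD_\sigma(v),\qquad\Xi=\sum_{\sigma\text{ good}}\pi_\sigma\mathcal D_\sigma .$$
Set $\Xi=0$ outside $\Omega_0$.

For a good move, $\mathcal D_\sigma=\frac12\operatorname{tr}\{(S-S')\Sigma\}$, with $b=b_e$. After the move is performed, the same quantity equals $\frac12\operatorname{tr}\{(S'-S)\Sigma'\}$. The move preserves both the distribution and the event that it is good. Averaging the two expressions, applying Lemma A.6 and summing over the moves gives
$$|\mathbb E\,\Xi|\le Cn^{-\delta_3}\,\mathbb E\operatorname{tr}f_1(H^\circ).\tag{15}$$

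*Step 5: each eigenvalue above $z$ contributes positively.* We have
$$\partial_a\varphi_a(x,y)=-\frac{2(x-ay)(y-ax)}{(1-a^2)^2},\qquad\frac{dw_e}{dg}=\frac{\alpha_e(1-w_e^2)^2}{1+w_e^2}.$$
Fix a unit eigenvector $v=(v_X,v_Y)$ with eigenvalue $\lambda>z$. Differentiate (6) in $g$, holding $v$ fixed, at the point where $\lambda(g)=\lambda$. This gives
$$\sum_e\omega_eb_ex_ey_e=-g\lambda'(g)\ge\kappa,$$
where $\kappa>0$ depends only on $\alpha$ and $z$.

Now sum $\pi_\sigma b_eD_\sigma(v)$ over all moves. The slot weights of a line edge or half-loop $e$ add up to $\omega_e$. So the terms $x_ey_e+x_{e'}y_{e'}$ give exactly $2\sum_e\omega_eb_ex_ey_e$.

For each block $B$, the remaining terms are bounded multiples of $1/|B|$ times a product of two weighted block sums of $x_e$ or $y_e$. Each such sum is a bounded multiple of $\sum_{u\in B}v(u)$, plus a bounded combination of the values of $v$ at the endpoints of the outer slots of $B$. For line edges this follows by shifting the index of summation. For rungs it follows from the eigenvalue equation $v_Y=(\lambda-2\alpha+\alpha\Delta_X)v_X$. Hence
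$$\sum_\sigma\pi_\sigma b_eD_\sigma(v)\ge2\kappa-C\big(\|P_Xv_X\|^2+\|P_Yv_Y\|^2+\ell^{-1}\big).\tag{16}$$

Both $v_X$ and $v_Y$ are orthogonal to $\mathbf 1$. Also $H+d\succeq0$, so $(H+d)^N\succeq(z+d)^Nvv^T$. Apply Lemma A.5 with $a$ proportional to $P_Xv_X$, and likewise on the $Y$-line. With overwhelming probability, simultaneously for all these eigenvectors,
$$\|P_Xv_X\|^2+\|P_Yv_Y\|^2\le\frac{2\{W_N(\rho)+1\}}{(z+d)^N}.$$
Since $z>\Lambda$, Lemma A.2(b) lets us fix $N$ so that the right side of (16) is at least $3\kappa/2$. With overwhelming probability, therefore,
$$\sum_\sigma\pi_\sigma\mathcal D_\sigma\ge\tfrac32\kappa\operatorname{tr}f(H^\circ).\tag{17}$$

*Step 6: bad moves.* For every move, $|\mathcal D_\sigma|\le C\sum_{u\in J_\sigma}f(H^\circ)_{uu}$. A move is good if each of its two edges has an endpoint whose point lies outside $Z_r$, and the two edges are more than $2r+1$ apart in $G$.

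Suppose $|Z_r|\le\ell^{1/2}$, and consider the point of a vertex $u$.

- If it lies outside $Z_r$, the bad moves with $u\in J_\sigma$ have total weight at most $C(|Z_r|+4^{2r})/\ell\le C\ell^{-1/2}$.
- If it lies in $Z_r$ and is not $R$-tangled, Lemma A.4 gives $f(H^\circ)_{uu}\le n^{-\delta_1}\operatorname{tr}f(H^\circ)$.
- If it is $R$-tangled, we use $f(H^\circ)_{uu}\le C$.

It follows that
$$\sum_{\sigma\text{ bad}}\pi_\sigma|\mathcal D_\sigma|\le C(\ell^{-1/2}+\ell^{1/2}n^{-\delta_1})\operatorname{tr}f(H^\circ)+C\tau_R.$$
By (17), we get $\Xi\ge\kappa\operatorname{tr}f(H^\circ)-C\tau_R$ with overwhelming probability.

Always $|\Xi|+\operatorname{tr}f(H^\circ)\le Cn$. Taking expectations and using (15) gives
$$\kappa\,\mathbb E\operatorname{tr}f(H^\circ)\le Cn^{-\delta_3}\,\mathbb E\operatorname{tr}f_1(H^\circ)+Cn^{-\beta}.$$
Finally, $f_1\le n^{\delta_3/2}f+n^{-\delta_3(\nu-1)/2}$. Choose $\nu$ with $\delta_3(\nu-1)/2\ge3$. The first term on the right is then at most $Cn^{-\delta_3/2}\mathbb E\operatorname{tr}f(H^\circ)+Cn^{-2}$. Absorbing it into the left side proves (14), and hence the theorem. ∎

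**Proof of Theorem 2.2.** (a) By (1), the score is nonincreasing in the ridge. If $n^2\epsilon_n\le\theta$ along a subsequence, then along it $\hat\rho(\epsilon_n)\ge F_\theta(\rho)-o_{\mathbb P}(1)$. Since $F_\theta(\rho)>\rho$, consistency fails.

Suppose instead that $n^2\epsilon_n\to\infty$. Then $\hat\rho(\epsilon_n)\le F_\theta(\rho)+o_{\mathbb P}(1)$ for every $\theta$. As $\theta\to\infty$, we have $\rho_*\to0$ and $s\le2\rho_*/(1-2\rho_*^2)\to0$, so $F_\theta(\rho)\to\rho$.

For the matching lower bound, fix smooth $f,g\in\mathcal H$ whose correlation is within $\eta$ of $\rho$. Their sample moments on the ranks converge, by the Glivenko–Cantelli theorem and the law of large numbers. Their penalties tend to zero because $\epsilon_n\to0$.

(b) Formula (4) gives
$$\frac{2\{1-F_\theta(\rho)\}}\theta=\frac{1-\bar\rho}{1+\bar\rho s}\cdot\frac{8\bar\rho s^2(\bar\rho+s)}{(1+s)(1+2\bar\rho s)}.$$
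As $\theta\downarrow0$, we have $1-s\le8\theta$ and $\rho_*\to(\sqrt3-1)/2$. So this expression tends to $\gamma(\rho)$, uniformly in $\rho$. Fix $\theta$ so small that its distance from $\gamma(\rho)$ and the bound $C_0\theta$ in (2) are both below $\eta/3$. Then apply Theorem 2.1 with accuracy $\theta\eta/6$. ∎

**Proof of Theorem 2.3.** The first bound follows from Theorem 2.1 and a union bound. The assumption on $\rho_\pm$ gives $F_\theta(\rho_-)<F_\theta(\rho_+)$. Take $\eta$ smaller than the distance from $t$ to either of these numbers. A union bound over $\mathcal M$ gives sure screening, and a union bound over all features gives exact recovery. For ridgeless screening, use Theorem 2.2(b), noting that $\gamma$ is strictly decreasing above $(\sqrt3-1)/2$. ∎

**Proof of Theorem 2.4.** Given the responses, the orders of the features are independent and uniform. Fix $k$. If $p/n^k\to\infty$, then with probability tending to one some feature has the same $k$ smallest observations as $Y$, in the same order. We consider the graph $G$ of that feature.

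(a) Take $k=2$, and call the two observations $1$ and $2$. Point $1$ has two half-loops and a double edge to point $2$. Put $x_1=4/3$, and $x_i=2^{-\operatorname{dist}(i,2)}$ for $i\ne1$. Let $A=4I-\Delta_X-\Delta_Y$. Then $Ax\ge\frac72x$ entrywise:

- At point $1$, we have $(Ax)_1=14/3=\frac72x_1$.
- At point $2$, we have $(Ax)_2=11/3$ and $x_2=1$.
- At any other point $i$, one neighbor has value $2x_i$, and the other three terms are each at least $x_i/2$.

Let $y$ be the restriction of $x$ to the ball of radius $N\ge2$ around point $2$. The sum of $x_i^2$ over the points at distance $N$ is at most $(3/4)^N$, and $\|y\|\ge1$. Hence
$$y^TAy\ge\tfrac72\{1-(3/4)^N\}\|y\|^2.$$
For fixed $N$ the support of $y$ has bounded size, so centering $y$ changes its Rayleigh quotient by $O(1/n)$. Letting $n$ and then $N$ tend to infinity gives $\hat\gamma\le\frac12+o(1)$. This proves the first claim, since $\gamma(1/2)=1/2$.

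By (2), the score of this feature is at least $1-\theta/4-C_0\theta^2/2-o(1)$. The proof of Theorem 2.2(b) gives $F_\theta(0)=1-(2-\sqrt3)\theta+o(\theta)$. Since $2-\sqrt3-1/4>1/100$, the second claim follows.

(b) Now $k$ may be any fixed integer. Let $a$ be the centered indicator of the $k$ common observations. Then $a^T\Delta_Xa=a^T\Delta_Ya=1$ and $\|a\|^2\to k$. Thus $\hat\gamma\le2/k+o(1)$. Taking $b=a$ in (1) gives $\hat\rho\ge k/(k+\theta)-o(1)$. Letting $k\to\infty$ completes the proof. ∎
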